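# The Thermodynamic Cost of Mean-Field Chaos in Non-reciprocal Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much entropy must a random neural network produce in order to be chaotic at a given rate? We answer this question within the stationary dynamical mean-field theory of noisy rate networks with independent, zero-mean Gaussian couplings. Let $s$ be the entropy production rate per neuron and $\lambda$ the largest Lyapunov exponent, both in units of the leak rate. For odd Lipschitz transfer functions, we determine all pairs $(s,\lambda)$ that occur. The chaotic ones are exactly those with $s>1+\lambda>1$. Below the onset of chaos, the time-integrated squared response to a perturbation equals $1/[2(1-s)]$. For $\tanh$, and for every bounded Lipschitz scale mixture of error functions, we determine the smaller attainable region by proving that hard-threshold neurons are extremal. Chaos is then exponentially expensive: $s>2^{\lambda}$, and for large $\lambda$ the infimum of $s$ is asymptotic to an explicit multiple of $\lambda e^{\beta\lambda}$, with $\beta=\sqrt{(\pi-2)(4-\pi)/2}$.

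---

*Introduction.* Large networks with random non-reciprocal couplings become chaotic when the couplings are strong enough. Dynamical mean-field theory (DMFT) reduces their autocorrelation to the motion of a classical particle, and their largest Lyapunov exponent to the ground state of a Schrödinger operator [1–3]. Schuecker, Goedeke and Helias extended this description to networks driven by white noise and located the transition [4]. Mean-field theories of the full Lyapunov spectrum have appeared recently [5].

Such networks also dissipate. Their entropy production [6] has been computed for asymmetric spin models [7] and for linear dynamics [8,9]. Pham, Alonso and Proesmans [10] obtained it for a nonlinear rate network. Using the criterion of Ref. [4], they found that it equals one per neuron at the onset of chaos. Pham and Gupta [11] computed both the entropy production and the onset for fluctuating couplings.

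These results tie dissipation to the *sign* of the Lyapunov exponent. On its *size*, Ref. [4] gives an upper bound through the spectral radius of the Jacobian, and a perturbative result which amounts to $\lambda\propto s-1$ near the transition. The classical relations for thermostatted systems concern the sum of all exponents [12], which here does not depend on the couplings. To our knowledge, it has not been asked which values of $\lambda$ a given dissipation can sustain in these networks.

This letter answers that question at the mean-field level, first over all odd Lipschitz transfer functions and then for the $\tanh$ network of Ref. [10]. The optimal cost is linear in $\lambda$ in the first case and exponential in the second. All results are theorems about the stationary DMFT equations stated below. We take these equations from the literature and make no claim about finite networks.

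*Model.* The activities of $N$ neurons obey

$$\dot x_i=-x_i+\phi\Big(\sum_{j\ne i}J_{ij}x_j\Big)+\xi_i(t).\tag{1}$$

The $J_{ij}$ are independent centred Gaussians of variance $J^2/N$, with $J>0$. The thermal noise satisfies $\langle\xi_i(t)\xi_j(t')\rangle=2T\delta_{ij}\delta(t-t')$, with $T>0$ and $k_B=1$. The transfer function $\phi$ is odd, Lipschitz and not identically zero. We also use the hard threshold $\phi=\mathrm{sgn}$, which describes the limit $J\to\infty$ of $\tanh$.

*DMFT description.* By a *steady state* we mean a continuous autocorrelation function $C(\tau)$ that tends to zero at infinity and satisfies [4,10]

$$\ddot C=C-F(C)\quad(\tau>0),\qquad \dot C(0^+)=-T.\tag{2}$$

Here $F(c)=\langle\phi(\eta)\phi(\eta')\rangle$, where $\eta,\eta'$ are centred, jointly Gaussian variables with variance $\Delta=J^2C_0$ and covariance $J^2c$, and $C_0=C(0)$. The entropy production rate per neuron is [10]

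$$s=1-\ddot C(0^+)/T.\tag{3}$$

With $w(\tau)=F'(C(\tau))$, the largest Lyapunov exponent is [4,11]

$$\lambda=\sqrt{1-E}-1,\qquad E=\inf_{0\neq g\in H^1(0,\infty)}\frac{\int_0^\infty[\dot g^2+(1-w)g^2]\,d\tau}{\int_0^\infty g^2\,d\tau}.\tag{4}$$

Thus $E$ is the bottom of the spectrum of $-\partial_\tau^2+1-w(|\tau|)$.

*Bounds on the Lyapunov exponent.* A linear network has $s=1-\sqrt{1-J^2}$ [8,9] and $\lambda=J-1$, for $\phi(x)=x$ and $J<1$. It therefore lies on the first branch of

$$\lambda_0(s)=\begin{cases}\sqrt{s(2-s)}-1,&0<s\le1,\\ 0,&s\ge1.\end{cases}\tag{5}$$

In Appendix B we prove that *every steady state with a nonlinear, odd, Lipschitz transfer function satisfies*

$$\begin{cases}s-1<\lambda<\lambda_0(s),&0<s<1,\\ \lambda=0,&s=1,\\ 0<\lambda<s-1,&s>1.\end{cases}\tag{6}$$

*Conversely, every such pair $(s,\lambda)$ is realised by $\phi=\sin$ for some $J$ and $T$.* The middle line is the known criterion [4,10]. The last line says that the entropy production in excess of its critical value is a speed limit on chaos.

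The proof starts from the observation, due to Refs. [1,4], that $\dot C$ solves the Schrödinger equation at zero energy. Its logarithmic derivative $y=\ddot C/\dot C$ has initial value $y(0)=s-1$. We call $y$ the *profile* of the steady state. As shown in Appendix A, Eq. (4) becomes

$$E=E_s[y]\equiv\inf_g\frac{\int_0^\infty(\dot g-yg)^2\,d\tau+(1-s)\,g(0)^2}{\int_0^\infty g^2\,d\tau}.\tag{7}$$

The entropy production is thus a boundary condition of the stability problem. At fixed $s\neq1$, a lower profile gives a larger $|\lambda|$.

Below the transition, the same structure gives an equality. Let $R(t)$ be the mean-field squared size of an infinitesimal perturbation applied in a random direction, normalised to $R(0)=1$. For every odd Lipschitz $\phi$ and every steady state with $s<1$, Appendix C shows that

$$\int_0^\infty R(t)\,dt=\frac{1}{2(1-s)}=\frac12\,(1+s+s^2+\cdots).\tag{8}$$

Uncoupled neurons give $1/2$. The couplings amplify this value as a branching process with mean offspring number $s$ would, which gives a meaning to the critical value $s=1$.

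*Sigmoidal neurons.* To reach $\lambda\approx s-1$ we used an oscillating transfer function. Consider instead bounded odd functions of the form

$$\phi'(x)=\int_0^\infty e^{-vx^2/2}\,\mu(dv),\tag{9}$$

with $\mu$ a finite, nonzero, positive measure. This class contains $\tanh$, $\mathrm{erf}$ and $\arctan$.

The hard threshold has exactly one steady-state autocorrelation for each $s>0$. Denote its Lyapunov exponent by $\lambda_\infty(s)$. In Appendix D we prove that, *for each fixed $\phi$ in the class (9), the pairs with $s\ne1$ obtained by varying $J$ and $T$ are exactly*

$$\begin{cases}\lambda_\infty(s)<\lambda<\lambda_0(s),&0<s<1,\\ 0<\lambda<\lambda_\infty(s),&s>1.\end{cases}\tag{10}$$

All these sigmoids therefore share the same attainable region. Its boundary $\lambda_0$ is approached at weak noise, and its boundary $\lambda_\infty$ at infinite coupling.

*Limits and asymptotics.* The function $\lambda_\infty$ is continuous, strictly increasing and unbounded. By Eq. (10), its inverse $s_\infty(\lambda)$ is the infimum of the entropy production over all steady states of the $\tanh$ network with exponent $\lambda>0$. Appendix E shows that

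$$s_\infty(\lambda)>2^\lambda\quad(\lambda>0),\qquad s_\infty(\lambda)\sim e^{\gamma+\beta}\,\lambda\,e^{\beta\lambda}\quad(\lambda\to\infty),\tag{11}$$

where $\gamma$ is Euler's constant and

$$\beta=\sqrt{(\pi-2)(4-\pi)/2}=0.69998\ldots$$

The optimal base $e^\beta\approx2.014$ is within one percent of the base in the inequality.

For $\tanh$, Eq. (A2) below gives $s<1/T$, because there $A<1$ and $C_0>T$. Hence every chaotic steady state has $\lambda<\log_2(1/T)$, however strong the couplings are. Without noise, $\lambda$ grows like $\ln J$ [1,2]. Both logarithms come from a $1/|\tau|$ singularity of $w$, as in the one-dimensional hydrogen atom [13]. In Eq. (11), this singularity is cut off at a time of order $1/s$.

*Conclusions.* Within stationary DMFT, we have found the exact trade-off between dissipation and dynamical instability, both for odd Lipschitz transfer functions and for the sigmoids (9). The threshold $s=1$ does not depend on the nonlinearity, but the cost of going beyond it does. Its infimum is $1+\lambda$ for sinusoidal units and grows like $\lambda e^{\beta\lambda}$ for $\tanh$ units.

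We do not know whether the hard threshold remains extremal among all monotone transfer functions. It would also be interesting to treat partially reciprocal couplings. There the effective dynamics has a memory term, and Eq. (7) no longer applies.

---

## Appendix A: Steady states and derivation of Eq. (7)

In Appendices A and B, $\phi$ is nonlinear, and the hard threshold is allowed.

### Parametrisation

Let $A_n\ge0$ be the squared coefficients of $z\mapsto\phi(\sqrt\Delta z)$ in the orthonormal Hermite basis. Only odd $n$ occur, and Mehler's formula gives $F(C_0\rho)=\sum A_n\rho^n$. Put

$$A=\sum A_n,\qquad B=\sum\frac{2A_n}{n+1}<A,\qquad b_n=\frac{A_n}{C_0},\qquad f(\rho)=\sum b_n\rho^n.$$

Then $\rho=C/C_0$ obeys $\ddot\rho=\rho-f(\rho)$, and $w=f'(\rho)$. For Lipschitz $\phi$, Price's theorem gives $w=J^2\langle\phi'(\eta)\phi'(\eta')\rangle$, which is bounded.

Since $\rho\to0$ and $\ddot\rho$ is bounded, $\dot\rho\to0$. Conservation of energy gives

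$$\dot\rho^2=P(\rho)\equiv\rho^2\Big[1-\sum\frac{2b_n}{n+1}\rho^{n-1}\Big],\qquad P(1)=\theta^2,\quad\theta\equiv\frac{T}{C_0}.\tag{A1}$$

The bracket lies between $\theta^2>0$ and $\kappa^2\equiv1-b_1\le1$. Hence $\rho$ is positive, strictly decreasing, at most $e^{-\theta\tau}$, and analytic for $\tau>0$. Also $\dot w<0$ and $w(\infty)=1-\kappa^2$. Equations (A1) and (3) give

$$T^2=C_0(C_0-B),\qquad s=1+\frac{A-C_0}{\sqrt{C_0(C_0-B)}}.\tag{A2}$$

Conversely, choose any $\Delta>0$ and $C_0>B$. Define $J^2=\Delta/C_0$, define $T$ by Eq. (A2), and solve $\dot\rho=-\sqrt{P(\rho)}$ from $\rho(0)=1$. This solves Eq. (2).

It remains to check that $\rho(|\tau|)$ is positive definite. Let $\chi(\tau)=e^{-|\tau|}/2$, so that $\rho=\chi*f(\rho)+2\theta\chi$. Starting from $\rho^{(0)}=0$, iterate

$$\rho^{(j+1)}=\chi*f(\rho^{(j)})+2\big[1-(\chi*f(\rho^{(j)}))(0)\big]\chi.$$

On $\tau>0$, this solves $(1-\partial_\tau^2)\rho^{(j+1)}=f(\rho^{(j)})$ with boundary value $1$. By the maximum principle, the iterates increase and stay below $\rho$. The square bracket is therefore at least $\theta$, so every iterate is positive definite by Schur's product theorem. The limit is a decaying solution with boundary value $1$, and equals $\rho$ by conservation of energy.

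At fixed $\Delta$, the derivative $\partial s/\partial C_0$ has the sign of $AB-(2A-B)C_0$, which is negative. So $s$ decreases from $\infty$ to $0$ as $C_0$ runs over $(B,\infty)$. Each pair $(\Delta,s)\in(0,\infty)^2$ thus labels exactly one steady state. Multiplying $\phi$ by a constant does not change $f$ at given $(\Delta,s)$. For the hard threshold, $f$ does not depend on $\Delta$.

### The profile

The function $\psi=-\dot\rho/\theta>0$ satisfies

$$\ddot\psi=(1-w)\psi,\qquad\psi(0)=1,\qquad\dot\psi(0)=s-1.$$

Therefore

$$y=\frac{\dot\psi}{\psi}=\frac{f(\rho)-\rho}{\sqrt{P(\rho)}},\qquad\dot y=1-w-y^2,\qquad y(0)=s-1,\qquad y(\infty)=-\kappa.\tag{A3}$$

The function $\psi^2\dot y$ has derivative $-\psi^2\dot w>0$ and vanishes at infinity. It follows that

$$\dot y<0,\qquad-1\le-\kappa<y(\tau)<s-1\qquad(\tau>0).\tag{A4}$$

Substituting $1-w=\dot y+y^2$ in Eq. (4) and integrating by parts gives Eq. (7). This also applies to the hard threshold, where $w=O(\tau^{-1/2})$ is integrable at zero.

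Finally, $w-w(\infty)$ is positive, integrable and exponentially decaying. Such a potential well always has a bound state in one dimension [14]. The infimum in Eq. (7) is thus attained by a ground state that is positive on $[0,\infty)$.

## Appendix B: Derivation of Eq. (6)

### Comparison of profiles

For the constant profile $y\equiv-1$, the numerator in Eq. (7) is $\int(\dot g^2+g^2)-s\,g(0)^2$. Hence $E_s[-1]=1-s^2$, with minimiser $e^{-s\tau}$.

Let $y_2$ be the profile of a steady state with entropy production $s$. Let $y_1$ be either another such profile or the constant $-1$. We claim that, if $y_1<y_2$ on $(0,\infty)$, then

$$E_s[y_1]<E_s[y_2]<0\quad(s>1),\qquad0<E_s[y_2]<E_s[y_1]\quad(s<1).\tag{B1}$$

Suppose $s>1$. The trial function $\exp\int_0^\tau y_2$ shows that $E_s[y_2]<0$. Let $g_2$ be the minimiser for $y_2$, and set $g_1=g_2\exp\int_0^\tau(y_1-y_2)$. Then $g_1(0)=g_2(0)$, and for $\tau>0$

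$$0<g_1<g_2,\qquad|\dot g_1-y_1g_1|\le|\dot g_2-y_2g_2|.$$

The negative numerator does not increase, and the denominator strictly decreases. This proves the first claim.

Suppose $s<1$. Both infima are positive, because the minimisers do not vanish at zero. Let $g_1$ be the minimiser for $y_1$, and solve

$$\dot g_2-y_2g_2=|\dot g_1-y_1g_1|,\qquad g_2(0)=g_1(0).$$

Since $y_2$ is bounded and $y_2(\infty)<0$, we have $g_2\in H^1$. Moreover, $\partial_\tau(g_2-g_1)>y_2(g_2-g_1)$ for $\tau>0$, so $g_2>g_1$ there. The positive numerator is unchanged and the denominator strictly increases. This proves the second claim.

### The inequalities

Taking $y_1\equiv-1$ in Eq. (B1) gives $0<\lambda<s-1$ for $s>1$, and $\lambda>s-1$ for $s<1$. For $s=1$, the numerator in Eq. (7) is nonnegative and vanishes at $g=\psi$, so $\lambda=0$.

For the remaining inequality, let $m=1-s>0$ and $h=\dot g-yg$, with $g$ the minimiser. Integrating $h^2\ge2mgh-m^2g^2$ and using $y<-m$ gives

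$$\int h^2+m\,g(0)^2\ge\int(-2my-m^2)\,g^2>m^2\int g^2.$$

Thus $E>(1-s)^2$, which is $\lambda<\lambda_0(s)$.

### Attainability

We first record a continuity property. Suppose that $s_j\to s$, and that uniformly bounded profiles $y_j$ converge to $y$ uniformly on every $[\tau_0,\infty)$ with $\tau_0>0$. The inequality

$$\|g\|_\infty^2\le2\|g\|_2\|\dot g\|_2\tag{B2}$$

shows that $\|(y_j-y)g\|_2=o(1)\|g\|_{H^1}$, uniformly in $g$. It also bounds the numerators in Eq. (7) from below by $\|\dot g\|_2^2/4-M\|g\|_2^2$, with $M$ independent of $j$. Normalised near-minimisers are therefore bounded in $H^1$, and $E_{s_j}[y_j]\to E_s[y]$.

The sequence $(b_n)\in\ell^1$ depends continuously on $(\Delta,s)$. By Eqs. (A1) and (A3), so does $y$ in the uniform norm. Hence $\lambda$ is continuous in $(\Delta,s)$. We now fix $s$ and examine the two limits of $\Delta$.

*The limit $\Delta\to0$.* Assume that $\phi'$ is bounded and continuous, with $\phi'(0)\neq0$. Then

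$$w(0)/w(\infty)=\langle\phi'^2\rangle/\langle\phi'\rangle^2\to1.$$

Since $w(\infty)<1$, the difference $\varepsilon=w(0)-w(\infty)$ tends to zero. Equation (4) gives $\kappa^2-\varepsilon\le E\le\kappa^2$. For $s>1$ we have $E<0$, so $E\to0$. For $s<1$, we use $\theta\le\kappa$ and $f(1)\le w(0)$ to get

$$\kappa>1-s=\frac{1-f(1)}{\theta}\ge\frac{\kappa^2-\varepsilon}{\kappa}.$$

So $\kappa\to1-s$ and $E\to(1-s)^2$. In both cases $\lambda\to\lambda_0(s)$.

*The limit $\Delta\to\infty$ for $\phi=\sin$.* Here $F(C_0\rho)=e^{-\Delta}\sinh(\Delta\rho)$, so $A\to1/2$ and $B\to0$. Equation (A2) gives $C_0\to1/(2s)$ and $\theta\to1$. The bracket in Eq. (A1) tends to $1$ uniformly, and $f(\rho)/\rho\to0$ uniformly on each $[\tau_0,\infty)$. Hence $y\to-1$ there, while $y$ stays bounded by Eq. (A4). It follows that $\lambda\to s-1$.

By the intermediate value theorem, $\phi=\sin$ realises every pair in Eq. (6).

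## Appendix C: Derivation of Eq. (8)

In DMFT, the two-time correlation of an infinitesimal perturbation satisfies [4]

$$(\partial_t+1)(\partial_{t'}+1)\Gamma(t,t')=w(|t-t'|)\,\Gamma(t,t').$$

For a normalised initial perturbation independent of the couplings, $\Gamma(t,0)=\Gamma(0,t)=e^{-t}$. By definition, $R(t)=\Gamma(t,t)$.

The solution is the series $\sum_n\Gamma_n$ of nonnegative terms, where $\Gamma_0=e^{-t-t'}$ and

$$\Gamma_{n+1}(t,t')=\int_0^t\!\!\int_0^{t'}e^{-(t-r)-(t'-r')}\,w(|r-r'|)\,\Gamma_n(r,r')\,dr'\,dr.$$

Extend each term by zero to negative times. Integrating along diagonals gives

$$\int\Gamma_n(t+\tau,t)\,dt=(\mathcal M^n\chi)(\tau),\qquad\mathcal Mg\equiv\chi*(wg).$$

The operator $\mathcal M$ is self-adjoint on $H^1(\mathbb R)$, with quadratic form $\int wg^2\ge0$. For $s<1$ we have $E>0$, by Appendix B or, for linear $\phi$, because $E=\kappa^2$. Equation (4) then gives

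$$\Big(1+\frac{E}{w(0)}\Big)\int wg^2\le\|g\|_{H^1}^2,$$

so $\|\mathcal M\|<1$.

The even extension of $\psi$ satisfies $(1-\partial_\tau^2)\psi=w\psi+2(1-s)\delta$. Equivalently, $\psi=\mathcal M\psi+2(1-s)\chi$. Therefore $\sum_n\mathcal M^n\chi=\psi/[2(1-s)]$ in $H^1$. Evaluating at $\tau=0$ gives Eq. (8).

## Appendix D: Derivation of Eq. (10)

### A convexity property

The function $\tanh$ has the form (9), because

$$\tanh'x=\prod_{j\ge1}\Big(1+\frac{4x^2}{(2j-1)^2\pi^2}\Big)^{-2}$$

is the Laplace transform, in $x^2$, of a sum of independent gamma variables.

For any $\phi$ in this class, Gaussian integration gives

$$f'(\rho)=J^2\iint\frac{\mu(dv)\,\mu(dv')}{\sqrt{(1+v\Delta)(1+v'\Delta)-vv'\Delta^2\rho^2}}=G(\rho^2),\qquad G(\zeta)=\int\frac{\nu(d\alpha)}{\sqrt{1-\alpha\zeta}},$$

for a finite positive measure $\nu$ on $[0,1)$. If $\operatorname{Im}\zeta>0$, the integrand has argument in $[0,\pi/2)$, and so does $G$. Thus $-G^{-2}$ is holomorphic with nonnegative imaginary part in the upper half-plane. It is also real and analytic on $(-\infty,1)$.

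By Nevanlinna's representation theorem [15], the derivative of such a function equals

$$c+\int_{[1,\infty)}\frac{\varrho(dt)}{(t-\zeta)^2},$$

with $c\ge0$ and $\varrho$ a positive measure. Its Taylor coefficients at zero are nonnegative. Consequently,

$$-\frac{d}{d\rho}\,f'(\rho)^{-2}\ \text{ is nonnegative and convex on }[0,1),\text{ and vanishes at }0.\tag{D1}$$

For the hard threshold, $f\propto\arcsin\rho$, and this function is linear.

### The orbits do not meet

Fix $s$. Let index $1$ refer to the hard threshold, and index $2$ to a sigmoidal steady state with the same $s$. By Eq. (A4) we may write $w_i=W_i(y_i)$, with $W_i$ analytic on $(-\kappa_i,s-1)$. As $y\uparrow s-1$, $W_1$ diverges and $W_2$ stays bounded. We claim that $W_1>W_2$ throughout their common domain.

Otherwise, let $y_*$ be the largest point at which they agree, reached at times $\tau_i>0$. Then $W_1'(y_*)\ge W_2'(y_*)$. By Eq. (A3), $\dot y_1(\tau_1)=\dot y_2(\tau_2)<0$. Hence $\dot w_1(\tau_1)\le\dot w_2(\tau_2)$.

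Let $u_i=|\dot\rho_i(\tau_i)|$ and $L_i=\rho_i(\tau_i)/u_i$. For $0\le z\le L_i$, define

$$p_i(z)=\frac{P_i\big(u_i(L_i-z)\big)}{u_i^2},\qquad\omega_i(z)=f_i'\big(u_i(L_i-z)\big),\qquad n_i=(\omega_i^{-2})'.$$

These functions have three properties.

1. We have $p_i''=2(1-\omega_i)$, $p_i(0)=1$, $p_i'(0)=2y_*$ and $\omega_1(0)=\omega_2(0)$. So $D=p_2-p_1$ satisfies $D(0)=D'(0)=0$, and $D''(z)$ has the sign of $\int_0^z(n_2-n_1)$.

2. By Eq. (D1), $n_2$ is convex, $n_1$ is affine, both are nonnegative, and $n_i(L_i)=0$. Since $\omega_i'(0)=\dot w_i(\tau_i)$, we also have $n_2(0)\le n_1(0)$.

3. We have $p_i>0$ on $[0,L_i)$ and $p_i(L_i)=p_i'(L_i)=0$, while $p_i''$ increases to $2\kappa_i^2>0$. Hence no $z<L_i$ has both $p_i'(z)\ge0$ and $p_i''(z)\ge0$, since $p_i$ could not then return to zero.

*Case $L_2\le L_1$.* The convex function $n_2-n_1$ is nonpositive at both ends of $[0,L_2]$, and hence throughout. So $D''\le0$ and $D'\le0$ there. In particular, $p_1'(L_2)\ge0$ and $p_1''(L_2)>0$. Property 3 forces $L_1=L_2$.

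Then $D'$ vanishes at both ends, so $D\equiv0$. Since $y=p_i'/(2\sqrt{p_i})$ along each orbit, $W_1=W_2$ for $y<y_*$. By analyticity they agree up to $s-1$. This is impossible, because only $W_1$ diverges there.

*Case $L_1<L_2$.* On $[0,L_1]$, the convex function $n_2-n_1$ starts nonpositive, so once it is positive it stays positive. This property is preserved by integration from zero. It therefore passes to $D''$ and to $D'$.

Since $D(L_1)=p_2(L_1)>0$, we conclude that $D'(L_1)>0$ and $D''(L_1)>0$. Hence $p_2'(L_1)>0$ and $p_2''(L_1)>0$, contradicting property 3. This proves the claim.

### Comparison of the exponents

The time that $y_i$ needs to fall from $s-1$ to a level $Y$ is

$$\int_Y^{s-1}\frac{dy}{W_i(y)+y^2-1}.$$

On the common domain, it is strictly shorter for $i=1$. It diverges as $Y\downarrow-\kappa_i$, so $\kappa_1\ge\kappa_2$, and $y_1(\tau)<y_2(\tau)$ for all $\tau>0$. Equations (B1) and (6) now give the inequalities (10).

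As $\Delta\to\infty$, $\phi(\sqrt\Delta z)$ converges to $\phi(\infty)\,\mathrm{sgn}\,z$ in Gaussian $L^2$. At fixed $s$, the coefficients $(b_n)$ thus converge in $\ell^1$ to those of the hard threshold, and $\lambda\to\lambda_\infty(s)$. Appendix B gives $\lambda\to\lambda_0(s)$ as $\Delta\to0$. By continuity, every intermediate value is attained.

Finally, increasing $s$ for the hard threshold lowers $C_0$ and raises every $b_n$ with $n$ odd. This lowers $P$ and raises $\rho(\tau)$, so it strictly raises $w(\tau)$. Hence $\lambda_\infty$ is strictly increasing.

## Appendix E: Asymptotics of the cost of chaos

For the hard threshold, $f(\rho)=a\arcsin\rho$ with $a=2/(\pi C_0)$. Equations (A1) and (A3) give

$$\theta^2=1-(\pi-2)a,\qquad q\equiv\frac{\pi a}{2}-1=\theta\,(s-1).$$

As $s$ increases to infinity, $a$ increases to $a_*=1/(\pi-2)$. Likewise, $q$ increases to $q_*=(4-\pi)/[2(\pi-2)]$, with $q_*-q=\pi a_*\theta^2/2$. At $s=2$, one has $q=4/\pi-1>0.27$.

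For $s\ge2$, define $\beta_s=\sqrt q/a=\frac\pi2\sqrt q/(1+q)$. It increases to $\sqrt{q_*}/a_*=\beta$. Using $\theta\le q_*/(s-1)$, we find

$$\beta_s>0.64,\qquad0<\beta-\beta_s\le\frac{q_*-q}{a_*^2(\beta+\beta_s)}<\frac{0.2}{(s-1)^2}.\tag{E1}$$

### $\boldsymbol{\lambda>0}$

For $\lambda\le1$, Appendix B gives $s>1+\lambda\ge2^\lambda$. Assume now that $\lambda>1$, so that $s-1>\lambda>1$.

Put $w_0=1+2\lambda$ and $I=\int_0^\infty(w-w_0)_+\,d\tau$. By Eq. (B2),

$$\int(wg^2-\dot g^2)\le w_0\|g\|_2^2+2I\|g\|_2\|\dot g\|_2-\|\dot g\|_2^2\le(w_0+I^2)\|g\|_2^2.$$

Equation (4) then gives $(1+\lambda)^2\le w_0+I^2$, that is, $\lambda\le I$. With $z=\sqrt{1-\rho^2}$ and $z_0=a/w_0$, we have $w=a/z$ and

$$I=a\int_0^{z_0}\frac{1-z/z_0}{\rho\sqrt P}\,dz.$$

The inequality $\vartheta-\sin\vartheta\le1-\cos\vartheta$, at $\vartheta=\arccos\rho\in[0,\pi/2]$, gives $f(\rho)-\rho\ge q-az$. Since $az_0<a_*^2/3<0.26<q$, we obtain for $z\le z_0$

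$$\frac{dP}{dz}=\frac{2z\,[f(\rho)-\rho]}{\rho}\ge2qz\Big(1-\frac{z}{z_0}\Big),\qquad P\ge(\theta^2+qz^2)\Big(1-\frac{2z}{3z_0}\Big).$$

Also $\rho^2\ge1-z/(3z_0)$, because $z_0^2<1/3$. Thus $\rho^2P\ge(\theta^2+qz^2)(1-z/z_0)$, and

$$\lambda\le\int_0^{z_0}\frac{a\sqrt{1-z/z_0}}{\sqrt{\theta^2+qz^2}}\,dz\le\int_0^{2z_0/3}\frac{a\,dz}{\sqrt{\theta^2+qz^2}}=\frac1{\beta_s}\operatorname{arsinh}\frac{2(s-1)}{3\beta_sw_0}.$$

The second inequality holds because the weight $\sqrt{1-z/z_0}$ lies in $[0,1]$, has integral $2z_0/3$, and multiplies a decreasing function. With $w_0>3$ and Eq. (E1), we conclude that

$$s>1+2.88\sinh(\beta_s\lambda)>1.44\,e^{\beta_s\lambda}>1.44\,e^{-0.2}e^{\beta\lambda}>2^\lambda.$$

### $\boldsymbol{\lambda\gg1}$

In this part $s\ge2$, and all implied constants are absolute. Let $m=1-\rho$. It increases from $m(0)=0$, with $\dot m(0)=\theta$ and $\ddot m=q+O(\sqrt m)$. With $m_0=\theta\tau+q\tau^2/2$, integration gives

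$$m-m_0=O(\tau^2\sqrt m)=O(m_0\sqrt m).$$

It follows that $|m^{-1/2}-m_0^{-1/2}|\le|m-m_0|/(m_0\sqrt m)=O(1)$. Since $w=a/\sqrt{m(2-m)}$, we have, uniformly in $\tau>0$,

$$w(\tau)=\frac{1}{\beta_s\sqrt{\tau^2+2\tau/(s-1)}}+O(1).\tag{E2}$$

Let $k=1+\lambda>1$, and let $g$ be the ground state with $g(0)=1$. It satisfies $\ddot g=(k^2-w)g$ and $\dot g(0)=\dot g(\infty)=0$. Because $w$ decreases, $\ddot g$ is first negative and then positive, so $g$ decreases. Integrating $\partial_r[e^{-kr}(\dot g+kg)]=-e^{-kr}wg$ gives

$$k+\frac{\dot g(\tau)}{g(\tau)}=\int_\tau^\infty w(r)\,e^{-k(r-\tau)}\,\frac{g(r)}{g(\tau)}\,dr.\tag{E3}$$

By Eq. (E2), $w(r)=O(1+1/r)$. Since $r\ge\sqrt{\tau(r-\tau)}$, the right side of Eq. (E3) is $O(k^{-1}+(k\tau)^{-1/2})$. It is also nonnegative. Integrating in $\tau$ and using $g\le1$, we find

$$0\le g(\tau)-e^{-k\tau}\le\ln\big(e^{k\tau}g(\tau)\big)=O\big(\tau/k+\sqrt{\tau/k}\big).$$

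Inserting this in Eq. (E3) at $\tau=0$ and using Eq. (E2) yields

$$k=\int_0^\infty w\,e^{-2k\tau}\,d\tau+O(1/k)=\frac{e^xK_0(x)}{\beta_s}+O(1/k),\qquad x=\frac{2k}{s-1},$$

where $K_0$ is the modified Bessel function.

Now let $s\to\infty$. If $k$ stayed bounded along a subsequence, then $x\to0$ and the right side would diverge. Hence $k\to\infty$, and $\lambda_\infty$ is unbounded. This forces $x\to0$, since $e^xK_0(x)$ is bounded on every $[x_0,\infty)$ with $x_0>0$.

In this limit $e^xK_0(x)=\ln(2/x)-\gamma+o(1)$. Moreover, $(\beta-\beta_s)k\to0$ by Eq. (E1) and $k<s$. Therefore

$$\beta k=\ln(s/k)-\gamma+o(1).$$

With $k=1+\lambda$, this is the second statement of Eq. (11).
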